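# The size of the Delaunay triangulation of a random lattice

Claude

*Autonomous unpublished manuscript*

**Abstract** The Delaunay triangulation of a generic lattice in $\mathbb R^n$ has at most $n!$ simplices per lattice point. This paper determines the number for a typical lattice, including its exponential constant. For a lattice drawn from the Haar–Siegel measure, with probability tending to one as $n\to\infty$, there are $(2\pi n)^{n/2}e^{o(n)}$ simplices per point, and the same formula gives the number of vertices of the Voronoi cell. This is also the value for a Poisson process. The proof deforms the lattice so as to draw the vertices of a Delaunay simplex into its empty ball, using a map that is a translation of the inverse Gram matrix. The result is asymptotic in $n$. It carries over to most of the sufficiently fine rank-one sublattices of a dyadic Cartesian grid.

**Keywords** Delaunay triangulation · Random lattice · Voronoi cell · Cartesian grid

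## 1 Introduction

This paper concerns the following quantity, defined for a lattice $\Lambda\subset\mathbb R^n$ whose Delaunay cells are simplices:

$$N(\Lambda)=\text{the number of Delaunay simplices of }\Lambda\text{, up to translation.}\tag{1}$$

We prove that a Haar–Siegel random lattice satisfies, with probability tending to one as $n\to\infty$,

$$\Big|\log N(\Lambda)-\frac n2\log(2\pi n)\Big|\le n^{0.99}.\tag{2}$$

The question comes from Delaunay-based optimization. The algorithm Δ-DOGS(Z) of Beyhaghi and Bewley [2] keeps its points on a successively refined Cartesian grid and triangulates them. Those authors identify the enumeration of the triangulation as a bottleneck in higher dimensions. Following [1], they also propose replacing the Cartesian grid by a better lattice. The classical choice $A_n^*$, however, has $n!$ simplices per point, exactly as many as the standard triangulation of $\mathbb Z^n$. By (2), a typical lattice has only $\sqrt{n!}\,e^{O(n)}$. Three lines of earlier work bear on this result.

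The first is Voronoi's reduction theory [20], which gives the sharp bound $N(\Lambda)\le n!$. Santos, Schürmann and Vallentin [14] raised the problem of the smallest value of $N(\Lambda)$, and placed it between $\binom{2n}{n}2^{-n}$ and $c^n n!$ for some $c<1$. They also constructed individual Delaunay simplices of very large volume. Related questions are treated in [4,5].

The second is stochastic geometry. A Poisson process has, on average, $(2\pi n)^{n/2}n^{O(1)}$ Delaunay simplices per point, and at unit intensity their empty balls typically have volume about $n$ [16, Sect. 10.2]. This computation rests on the independence of disjoint regions.

The third is the study of random lattices. Rogers [13], Schmidt [15] and Klartag [7] established Poisson behavior in sets of volume at most a small multiple of $n$. Ordentlich, Regev and Weiss [10,11] proved polynomial bounds for the covering density and the covering multiplicity; see also [9]. These results do not count Delaunay simplices. Once the $n+1$ vertices of a simplex are given, only finitely many lattices of covolume one contain them, so the remaining points are far from independent of the vertices.

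The present proof never estimates the probability that a given ball is empty. Near the center of a Delaunay ball, at least $n$ lattice points are almost tied for being nearest. We deform the lattice so that these points move inward by prescribed amounts, while few others follow them. The original configuration can then be almost recovered from the new one, and this bounds the frequency of ties. The reasoning is a continuous form of the switching method of combinatorics. Deforming a quadratic form by means of its contact points goes back to Voronoi, and is also used in [6].

The paper is organized as follows. Section 2 collects the known results that are used. Section 3 describes a random lattice near a random point, and Sect. 4 introduces the deformation. Section 5 proves (2) and determines the volumes of the simplices. Section 6 gives consequences for grids, and Sect. 7 concludes.

## 2 Random lattices and their triangulations

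Lattices have covolume one unless stated otherwise. A *random lattice* is drawn from the Haar–Siegel measure, the $\mathrm{SL}_n(\mathbb R)$-invariant probability measure on such lattices. A *grid* is a translate $G=\Lambda-x$ of a lattice. For a *random grid*, $\Lambda$ is random and $x$ is uniform in $\mathbb R^n/\Lambda$.

**Definition 1** A *Delaunay cell* of $\Lambda$ is the convex hull, when it is $n$-dimensional, of the lattice points on a sphere with no lattice point inside. The lattice is *generic* if all its Delaunay cells are simplices. The *relative volume* of a simplex is $n!$ times its volume.

The generic lattices form an open set of full measure, on which $N$ is locally constant [20]. For such a lattice, the Voronoi cell has $(n+1)N(\Lambda)$ vertices, and the relative volumes of the $N(\Lambda)$ simplices sum to $n!$.

Throughout, $n$ is sufficiently large, and $c,C>0$ are absolute constants. The symbol $\tilde O(X)$ denotes a quantity of absolute value at most $X\log^C n$. Four known results are used.

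a. *Mean value formula* [12,17]. For a random grid $G$, for $1\le k\le n$, and for measurable $F\ge0$,
$$\mathbb E\sum_{\substack{v_1,\dots,v_k\in G\\ \text{linearly independent}}}F(v_1,\dots,v_k)\le\int_{(\mathbb R^n)^k}F.\tag{3}$$
Indeed, averaging over $x$ turns the sum over $v_1$ into an integral. The formula of Siegel and Rogers then applies to the $k-1<n$ independent lattice vectors $v_i-v_1$.

b. *Smooth covering* [11]. With probability $1-o(1)$, every closed ball of volume $n^4$ contains between $n^4/2$ and $3n^4/2$ points of a random lattice.

c. *Concentration* [8,19]. Let $u_1,\dots,u_k$, with $k\le n$, be independent uniform unit vectors, and let $U$ be the matrix with these columns. Then $\mathbb E\|U\|\le C$. If $f(U)$ is $L$-Lipschitz in the Frobenius norm, then
$$\mathbb P(|f-\mathbb Ef|>Lt)\le2e^{-cnt^2},\qquad \operatorname{Var}f\le CL^2/n.\tag{4}$$

d. *Sections of the cube* [18]. If $M$ is an $m\times n$ matrix of rank $n$, then
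$$\operatorname{vol}\{z\in\mathbb R^n:\|Mz\|_\infty\le h\}\ge(2h)^n\det(M^TM)^{-1/2}.\tag{5}$$

## 3 Local structure of a random grid

This section shows that the points of a grid near the origin are almost orthogonal, with few exceptions. Let $r_0$ be the radius of a ball of volume one, so that

$$r_0^n=\Big(\frac n{2\pi e}\Big)^{n/2}e^{O(\log n)}.\tag{6}$$

For $w\ne0$, put $\hat w=w/\|w\|$. The *height* of $w$ is $H(w)=n\log(\|w\|/r_0)$, with $H(0)=-\infty$. Thus the ball $\{H\le s\}$ has volume $e^s$. The following parameters are fixed:

$$\delta=n^{-1/64},\qquad\theta=\delta^3,\qquad\varepsilon=\delta^4=n^{-1/16},\qquad T=\log^3n,\qquad K=\log^4n.$$

**Definition 2** A lattice is *uniform* if every closed ball of volume $n^4$ contains between $1$ and $2n^4$ of its points, and all its nonzero vectors have length at least $r_0/2$.

**Lemma 1** *A random lattice is uniform with probability $1-o(1)$. A ball of volume $e^T$ contains at most $e^{2T}$ points of a uniform lattice.*

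*Proof* By Siegel's formula, the expected number of nonzero vectors shorter than $r_0/2$ is $2^{-n}$. Together with result b, this gives the first claim.

Let $R<R'$ be the radii of the balls of volume $n^4$ and $e^T$, and center the larger ball at the origin. Take $z$ uniform on the sphere of radius $r=(R'^2-R^2)^{1/2}\le R$. Let $0<\|w\|\le R'$. If $\langle\hat w,\hat z\rangle\ge r/R'$, then the ball $B(z,R)$ contains $0$ and $R'\hat w$, and hence $w$. Comparing this cap with its flat base shows that its probability is at least $(R/R')^n/n$. Since $B(z,R)$ contains at most $2n^4$ points, the larger ball contains at most $2ne^T$. □

For a finite set $S$ of nonzero vectors, let $\Pi_S$ be the orthogonal projection onto its linear span, and write

$$A_S=\sum_{v\in S}\hat v\hat v^T,\qquad\rho(v,w)=\langle\hat v,\hat w\rangle^2-\frac1n .$$

**Definition 3** A grid $G$ is *regular* if every linearly independent set $S\subset G$ of points of height at most $T$ has the following properties, for all disjoint $I,J\subset S$.

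- (R1) $\|A_S\|\le K$. If all heights in $S$ are at most $5\log n$, then $\|A_S\|\le\log^{3/2}n$.
- (R2) $\big|\sum_{v\in I,\,w\in J}\rho(v,w)\big|\le K^2+2K\sqrt{|I||J|/n}$.
- (R3) $\sum_i\langle\hat v_i,\hat w_i\rangle^2\le K$ for every family of disjoint pairs $\{v_i,w_i\}\subset S$.
- (R4) $\sum_{w\in J}\|\Pi_I\hat w\|^2\le2|I||J|/n+K$.
- (R5) If $|S|=n$, then $\det(A_S+\delta^2\,\mathrm{Id})\le e^{-n+3\delta n}$.

A regular translate of a uniform lattice is called *good*.

**Lemma 2** *A random grid fails to be regular with probability at most $\exp(-cn\log^{3/2}n)$.*

*Proof* First let $S$ consist of $k\le n$ independent uniform unit vectors. We apply (4) with $t=\sqrt K/2$, so that each estimate fails with probability at most $e^{-cnK}$.

The function $\|U\|=\|A_S\|^{1/2}$ is $1$-Lipschitz, which gives the first part of (R1). With $t=\frac12\log^{3/4}n$ instead, the second part fails with probability at most $\exp(-cn\log^{3/2}n)$.

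For (R2), condition on the columns $U_I$, assuming $\|U_I\|\le\sqrt K$. The Frobenius norm $Y=\|U_I^TU_J\|_F$ is $\sqrt K$-Lipschitz in $U_J$, and $\mathbb EY^2=y^2$ with $y=\sqrt{|I||J|/n}$. The two parts of (4) give $|Y-y|\le K$. The sum in (R2) equals $Y^2-y^2$, so (R2) follows.

For (R3), condition on the $v_i$, and for (R4), condition on $I$. In each case the square root of the left side is $1$-Lipschitz in the other vectors. Its mean is at most $1$ and $\sqrt{|I||J|/n}$, respectively, and (4) gives the claim.

For (R5), the Gram determinant of $n-j$ of the vectors has mean $n!/(j!\,n^{n-j})$. Expansion in principal minors gives

$$\mathbb E\det(A_S+\delta^2\mathrm{Id})=\sum_{j=0}^n\binom nj\frac{\delta^{2j}\,n!}{j!\,n^{n-j}}\le\frac{n!}{n^n}\sum_j\frac{(\delta n)^{2j}}{j!^2}\le\frac{n!}{n^n}e^{2\delta n}.$$

The logarithm of the determinant is $\sum_i\log(\sigma_i^2+\delta^2)$, where the $\sigma_i$ are the singular values of $U$. It is therefore $(\sqrt n/\delta)$-Lipschitz. Since $t\sqrt n/\delta=o(\delta n)$, Jensen's inequality and (4) give (R5).

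There are at most $n^{2n}$ choices of $k$, of $I,J$, and of the pairs. By (3), passing to the grid multiplies each failure probability by at most $e^{nT}$, or by $n^{5n}$ for the second part of (R1). Since $T=o(K)$, the lemma follows. □

Regularity concerns only independent sets. The next lemma controls linear dependence. One case needs separate treatment: a grid that is almost centrally symmetric has its points in almost opposite pairs. Put $\chi(G,r)=2$ if $\|v+w\|\le r$ for some $v,w\in G$, and $\chi(G,r)=1$ otherwise.

**Lemma 3** *Let $G$ be good, let $\Sigma=\{w\in G:|H(w)|\le T\}$, and let $\chi=\chi(G,r_0/20)$. There is a linear subspace $W$ of dimension $\tilde O(n^{3/4})$ such that every linear subspace of dimension $r\le n^{3/4}/2$ contains at most $\chi\,(r+2r^2n^{-3/4})$ points of $\Sigma\setminus W$.*

*Proof* Call distinct points $v,w\in\Sigma$ *correlated* if $\langle\hat v,\hat w\rangle^2>n^{-3/4}$. Take a maximal family of disjoint correlated pairs whose union $I$ is linearly independent. By (R3), $|I|\le2Kn^{3/4}$.

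Among the points of $\Sigma\setminus I$ with $\|\Pi_I\hat w\|^2>1/\log n$, take a maximal set $J$ with $I\cup J$ independent. By (R4), $|J|\le2K\log n$. Let $W$ be the span of $I\cup J$. Every $w\in\Sigma\setminus W$ then satisfies $\|\Pi_I\hat w\|^2\le1/\log n$.

Suppose that $v,w\in\Sigma\setminus W$ are correlated. By maximality, $I\cup\{v,w\}$ is dependent, so the projections of $v$ and $w$ onto $I^\perp$ are parallel. Hence $\|\hat w\pm\hat v\|=o(1)$ for one choice of sign. All points of $\Sigma$ have length $(1+o(1))r_0$, and distinct points are at least $r_0/2$ apart. It follows that $\|v+w\|\le r_0/20$, and that $v$ determines $w$. Thus the correlated pairs in $\Sigma\setminus W$ are disjoint, and there are none if $\chi=1$.

Now consider the points of $\Sigma\setminus W$ in an $r$-dimensional subspace, and delete one point from each correlated pair. At least a fraction $1/\chi$ of them remain, say $m$ points. As in Welch's bound [21], comparing the trace and the Frobenius norm of the Gram matrix of their directions gives $m^2/r\le m+m^2n^{-3/4}$. Hence $m\le r+2r^2n^{-3/4}$. □

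**Lemma 4** *In the setting of Lemma 3, let $\tau=\{v_1,\dots,v_n\}\subset\Sigma$ be linearly independent, let $0\le a_i\le2\log n$, and put*

$$\Delta(w)=\sum_{i=1}^na_i\,\rho(v_i,w).\tag{7}$$

*Then:*

(i) *$|\Delta(v_j)-a_j|\le\varepsilon$ for all but at most $\delta n$ indices $j$;*

(ii) *at most $(\chi-1+\delta)n$ points $w\in\Sigma\setminus(W\cup\tau)$ have $\Delta(w)>\varepsilon$.*

*Proof* Let $I\subset\tau$ and $J\subset\Sigma$ be disjoint, with independent union, and let $|c_w|\le1$. By bilinearity, (R2) gives

$$\sum_{v_i\in I,\;w\in J}a_ic_w\,\rho(v_i,w)=\tilde O\big(1+\sqrt{|I||J|/n}\big).\tag{8}$$

For (i), average (8) over all partitions $\tau=I\cup J$. This gives $\sum_{i\ne j}a_ic_j\rho(v_i,v_j)=\tilde O(\sqrt n)$ for every choice of signs $c_j$. Since $\rho(v_j,v_j)=1-1/n$, we obtain $\sum_j|\Delta(v_j)-a_j|=\tilde O(\sqrt n)$. Only $\tilde O(n^{9/16})$ terms can exceed $\varepsilon$.

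For (ii), split $\tau$ into $q=\lceil n^{3/8}\rceil$ groups $I_1,\dots,I_q$, each of size at most $2n/q$. Let $X_k$ be the set of $w\in\Sigma\setminus(W\cup\tau)$ for which the terms of (7) from $I_k$ sum to more than $\varepsilon/q$. Every point counted in (ii) lies in some $X_k$.

Choose a maximal $J_k\subset X_k$ with $I_k\cup J_k$ independent. By (8),

$$|J_k|\,\varepsilon/q=\tilde O\big(1+\sqrt{|J_k|/q}\big),\qquad\text{so}\qquad|J_k|=\tilde O(q/\varepsilon^2)=\tilde O(\sqrt n).$$

The span of $I_k\cup J_k$ has dimension $|I_k|+|J_k|\le3n^{5/8}$. It contains the disjoint sets $X_k$ and $I_k\setminus W$. By Lemma 3,

$$|X_k|+|I_k|-|I_k\cap W|\le\chi|I_k|+\tilde O(\sqrt n).$$

Summing over $k$ and using $|\tau\cap W|\le\dim W$ gives $\sum_k|X_k|\le(\chi-1)n+\tilde O(n^{7/8})$. □

## 4 Breaking ties by a deformation of the lattice

A *marked grid* $(G,v)$ is a grid together with an ordered $n$-tuple $v$ of its points. For a set $\mathcal A$ of marked grids, let $m(\mathcal A)$ be the expected number of $v$ with $(G,v)\in\mathcal A$, where $G$ is a random grid. For a positive semidefinite matrix $B$, define the map of determinant one

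$$g_B=\det(\mathrm{Id}+B)^{1/(2n)}(\mathrm{Id}+B)^{-1/2}.$$

The next lemma bounds the change of measure when $B$ is built from the marked points.

**Lemma 5** *Let $\mathcal A,\mathcal B$ be measurable sets of marked grids, invariant under orthogonal maps. Fix $b_1,\dots,b_n\ge0$ and $D\ge1$. Suppose that, for all $(G,v)\in\mathcal A$ and $\kappa\in[1,2^{1/n}]$, the matrix $B=\kappa\sum_ib_iv_iv_i^T$ satisfies*

$$\det(\mathrm{Id}+B)\le D,\qquad(g_BG,g_Bv)\in\mathcal B.$$

*Then $m(\mathcal A)\le2D^{(n+1)/2}m(\mathcal B)$.*

*Proof* Consider triples $(P,\xi,z)$, where $P$ is positive definite, $\xi\in\mathbb R^n$ and $z\in(\mathbb Z^n)^n$. Give them Lebesgue measure in $P$ and $\xi$, and counting measure in $z$. A triple represents the grid $(\det P)^{1/(2n)}P^{-1/2}(\mathbb Z^n-\xi)$, marked at the images $v_i$ of the $z_i-\xi$.

The group $\Gamma=\mathrm{GL}_n(\mathbb Z)\ltimes\mathbb Z^n$ acts by

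$$(P,\xi,z_i)\mapsto(\gamma P\gamma^T,\;\gamma\xi+k,\;\gamma z_i+k).$$

This action is free almost everywhere. It preserves the measure and $\det P$, and it preserves the marked grid up to an orthogonal map.

The measure $dP$ is $\mathrm{SL}_n(\mathbb R)$-invariant and homogeneous of degree $n(n+1)/2$. On the quotient by $\Gamma$, the grid therefore has the law of a random grid, up to orthogonal maps, independently of $\det P$. In particular, the triples with $\det P\le D$ that represent elements of $\mathcal B$ have quotient measure $c_nD^{(n+1)/2}m(\mathcal B)$, where $0<c_n<\infty$. Likewise, the triples with $\frac12\le\det P\le1$ that represent elements of $\mathcal A$ have quotient measure at least $\frac12c_nm(\mathcal A)$.

On the latter set, keep $\xi$ and $z$ fixed and replace $P$ by

$$P'=P+\sum_ib_i(z_i-\xi)(z_i-\xi)^T.\tag{9}$$

For fixed $(\xi,z)$ this is a translation, so the map is injective and preserves measure. It commutes with $\Gamma$. Hence it sends a fundamental set of its domain to a fundamental set of its image, and preserves quotient measure.

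Finally, $P'=P^{1/2}(\mathrm{Id}+B)P^{1/2}$ with $\kappa=(\det P)^{-1/n}$. Thus $\det P'\le D$, and the new triple represents $(g_BG,g_Bv)$ up to an orthogonal map. Comparing the two measures proves the lemma. □

**Definition 4** An *$s$-tie* in a good grid $G$ is a set of $n$ linearly independent points $v\in G$, each with $|H(v)-s|\le\theta+\varepsilon$. It is also required that the points of $G$ of height less than $s-\delta$ span a linear subspace of dimension at most $\delta n$. The number of $s$-ties is denoted $t_s(G)$, with $t_s(G)=0$ if $G$ is not good.

**Lemma 6** *Uniformly for $s\le4\log n$, a random grid satisfies*

$$\mathbb E\,t_s(G)\le e^s(2\theta)^ne^{\tilde O(\delta n)}.\tag{10}$$

*Proof* The shell $|H-s|\le\theta+\varepsilon$ has volume at most $3\theta e^s$. If $s\le0$, then (3) gives $\mathbb Et_s\le(3\theta e^s)^n/n!$, which implies (10). Assume from now on that $s\ge0$. Let $\mathcal A$ be the set of good grids marked by an ordered $s$-tie, so that $m(\mathcal A)=n!\,\mathbb Et_s$.

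*Step 1: the change in height.* Fix $\alpha\in Q=[3\delta,\log n]^n$, and put $b_i=2\alpha_i/(nr_0^2)$. For $(G,v)\in\mathcal A$, the matrix of Lemma 5 is

$$B=\frac2n\sum_ia_i\hat v_i\hat v_i^T,\qquad a_i=\alpha_i\,\kappa\,\frac{\|v_i\|^2}{r_0^2}=\alpha_i+\tilde O(1/n).$$

By the second part of (R1), $\|B\|\le4n^{-1}\log^{5/2}n$. Write $g=g_B$, and note that $\|g\|\le2$. For $w\ne0$, with $\Delta$ as in (7),

$$\begin{aligned}H(gw)-H(w)&=\tfrac12\log\det(\mathrm{Id}+B)+\tfrac n2\log\big(\hat w^T(\mathrm{Id}+B)^{-1}\hat w\big)\\&=\tfrac12\operatorname{tr}B-\tfrac n2\,\hat w^TB\hat w+O(n\|B\|^2)\\&=-\Delta(w)+\tilde O(1/n).\end{aligned}\tag{11}$$

In particular, every height changes by $O(\log^{5/2}n)$, which is less than $T/4$. Since $\det(\mathrm{Id}+B)\le e^{\operatorname{tr}B}$, we may take $D^{(n+1)/2}=\exp\big(\sum_i\alpha_i+\tilde O(1)\big)$ in Lemma 5.

*Step 2: the deformed grid.* For a grid $G'$, put

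$$C(G')=\{w\in G':H(w)<s-2\delta\},\qquad\chi'=\chi(G',r_0/10).$$

Let $\mathcal B_\alpha$ consist of the marked grids $(G',v')$ with the following three properties.

- (B1) At most $e^{2T}$ points of $G'$ have height at most $T/2$. The $v_i'$ are among them, and are linearly independent.
- (B2) $|H(v_i')-s+\alpha_i|\le\theta+3\varepsilon$ for all but at most $\delta n$ indices $i$.
- (B3) There is a linear subspace $W'$ of dimension at most $2\delta n$ with $|C(G')\setminus W'|\le(\chi'+\delta)n$.

We claim that $(gG,gv)\in\mathcal B_\alpha$. Property (B1) follows from Lemma 1 and the bound $T/4$. Property (B2) follows from (11) and Lemma 4(i).

For (B3), let $W_0$ be the span of the points of $G$ of height less than $s-\delta$. Put $W'=g(W_0+W)$, with $W$ from Lemma 3. If $gw\in C(gG)\setminus W'$, then $s-\delta\le H(w)\le T$, so $w\in\Sigma\setminus W$. Its height has dropped by more than $\delta$, so $\Delta(w)>\varepsilon$ by (11). By Lemma 4(ii), there are at most $(\chi+\delta)n$ such points, including the marked ones. Since $\|g\|\le2$, we have $\chi\le\chi'$, and the claim follows.

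Lemma 5 now gives

$$e^{-\sum_i\alpha_i}\,m(\mathcal A)\le e^{\tilde O(1)}\,m(\mathcal B_\alpha).\tag{12}$$

*Step 3: integration over $\alpha$.* Fix a marked grid $(G',v')$, and let $d=\lfloor\delta n\rfloor$. By (B2), the set of $\alpha\in Q$ with $(G',v')\in\mathcal B_\alpha$ has volume at most

$$\binom nd(2\theta+6\varepsilon)^{n-d}(\log n)^d=(2\theta)^ne^{\tilde O(\delta n)}.\tag{13}$$

Next fix $G'$, and count the markings that belong to some $\mathcal B_\alpha$. If there are any, fix one subspace $W'$ as in (B3), a condition that involves neither $\alpha$ nor the marking. Since $\alpha_i\ge3\delta$, every $v'_i$ that satisfies the inequality in (B2) lies in $C(G')$. By independence, at most $2\delta n$ marked points lie in $W'$. Thus all but at most $3\delta n$ marked points lie in $C(G')\setminus W'$. By (B1) and (B3), the number of markings is at most

$$n!\binom{\lfloor(\chi'+\delta)n\rfloor}{n-\lfloor3\delta n\rfloor}e^{6T\delta n}\le n!\;4^{(\chi'-1)n}\,e^{\tilde O(\delta n)}.\tag{14}$$

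If $G'=\Lambda-x$ has $\chi'=2$, then $\Lambda-2x$ has a point of length at most $r_0/10$. Since $2x$ is uniform in $\mathbb R^n/\Lambda$, this has probability at most $10^{-n}$. Hence $\mathbb E\,4^{(\chi'-1)n}\le2$.

Integrating (12) over $Q$ and using (13) and (14) gives

$$\big(e^{-3\delta}-1/n\big)^n\,n!\,\mathbb Et_s\le n!\,(2\theta)^ne^{\tilde O(\delta n)},$$

which implies (10). □

*Remark 1* The constant in (10) is the Poisson one. A Poisson process has $n$ points in a shell of volume $2\theta V$, and none in the enclosed ball of volume $V$, with probability about $(2\theta V)^ne^{-V}/n!$. This is largest at $V=n$, where it is about $(2\theta)^n$.

## 5 Analysis of the number of simplices

It remains to show that each Delaunay simplex produces ties on a large set of translates. Call a lattice $\Lambda$ *typical* if it is generic and uniform, and the set of $x\in\mathbb R^n/\Lambda$ for which $\Lambda-x$ is not regular has measure at most $n^{-3n}$. By Lemmas 1 and 2 and Markov's inequality, a random lattice is typical with probability $1-o(1)$. Let $\mathcal S$ be the set of multiples of $1/n$ in $[-2n,4\log n]$.

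**Lemma 7** *Every Delaunay simplex of a typical lattice $\Lambda$ has the following properties.*

(i) *Its relative volume is at most $r_0^n\,e^{-n/2+2\delta n}$.*

(ii) *There are $s\in\mathcal S$ and a facet, with vertex set $\tau$, such that*

$$\operatorname{vol}\{x\in\mathbb R^n:\tau-x\text{ is an }s\text{-tie in }\Lambda-x\}\ge e^s\Big(\frac{2\theta r_0}{n}\Big)^ne^{n/2-2\delta n}.\tag{15}$$

*Proof* Let $R$ be the circumradius. By uniformity, $R\ge r_0/4$ and $(R/r_0)^n\le n^4$. Let $s\in\mathcal S$ be $n\log(R/r_0)$ rounded down to a multiple of $1/n$.

The ball of radius $r_0/n^2$ about the circumcenter has volume $n^{-2n}$ and embeds in $\mathbb R^n/\Lambda$. It therefore contains a point $x_0$, on none of the facet hyperplanes, for which $G=\Lambda-x_0$ is regular. Let $v_0,\dots,v_n\in G$ be the translated vertices. Any $n$ of them are linearly independent, and

$$\|v_i\|=R\,(1+O(n^{-2})),\qquad\|w\|\ge R\,(1-4n^{-2})\quad\text{for all }w\in G.\tag{16}$$

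The relative volume is at most $\sum_i|\det(v_j)_{j\ne i}|$. By (R5), each term is at most $2n^4r_0^n\,e^{-n/2+3\delta n/2}$. This proves (i).

For (ii), take the facet with vertices $v_1,\dots,v_n$. Put $h=\theta R/n$ and

$$Z=\{z\in\mathbb R^n:|\langle\hat v_i,z\rangle|\le h\text{ for }1\le i\le n,\ \ \delta\|z\|_\infty\le h\}.$$

By (5) and (R5),

$$\operatorname{vol}Z\ge(2h)^ne^{n/2-3\delta n/2}\ge n^{-n}.\tag{17}$$

Every $z\in Z$ satisfies $\|z\|^2\le nh^2/\delta^2=\varepsilon R^2/n$, so $Z$ embeds in $\mathbb R^n/\Lambda$. Hence, on a subset of at least half the volume of $Z$, the grid $G-z$ is regular and the points $v_i-z$, $1\le i\le n$, are independent. We show that these points form an $s$-tie for every such $z$. Since $R^n\ge e^sr_0^n$, (15) then follows from (17).

Expanding $\|v_i-z\|^2$ and using (16) gives

$$|H(v_i-z)-s|\le\theta+\varepsilon/2+O(1/n)\le\theta+\varepsilon.$$

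Now let $u=w-z\in G-z$ have height less than $s-\delta$. Then $\|u\|^2\le R^2e^{-2\delta/n}$, and (16) gives

$$2\langle u,z\rangle=\|w\|^2-\|u\|^2-\|z\|^2\ge\delta R^2/n.$$

Therefore $\langle\hat u,\hat z\rangle^2\ge\delta^2/(4\varepsilon n)=1/(4\delta^2n)$. By (R1) for $G-z$, an independent set of such points has at most $4K\delta^2n\le\delta n$ elements, as required. □

**Theorem 1** *With probability tending to one as $n\to\infty$, a Haar–Siegel random lattice $\Lambda\subset\mathbb R^n$ is generic and satisfies*

$$(2\pi n)^{n/2}e^{-n^{0.99}}\le N(\Lambda)\le(2\pi n)^{n/2}e^{n^{0.99}}.\tag{18}$$

*The same bounds hold for the number of vertices of its Voronoi cell.*

*Proof* Let $\Lambda$ be typical. The relative volumes sum to $n!$, so Lemma 7(i) and (6) give

$$N(\Lambda)\ge n!\,r_0^{-n}e^{n/2-2\delta n}=(2\pi n)^{n/2}e^{-O(\delta n)}.$$

For the upper bound, define

$$Y(\Lambda)=\sum_{s\in\mathcal S}e^{-s}\int_{\mathbb R^n/\Lambda}t_s(\Lambda-x)\,dx.$$

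The integral equals the sum, over the translation classes of $n$-point sets $\tau\subset\Lambda$, of the volume on the left of (15). A class of facets belongs to at most two classes of simplices. Hence Lemma 7(ii) gives

$$N(\Lambda)\Big(\frac{2\theta r_0}n\Big)^ne^{n/2-2\delta n}\le2Y(\Lambda).$$

Since $|\mathcal S|=O(n^2)$, Lemma 6 gives $\mathbb EY\le(2\theta)^ne^{\tilde O(\delta n)}$. With probability at least $1-1/n$ we have $Y\le n\,\mathbb EY$, and then

$$N(\Lambda)\le(n/r_0)^ne^{-n/2+\tilde O(\delta n)}=(2\pi n)^{n/2}e^{\tilde O(\delta n)}.\tag{19}$$

Finally, $\tilde O(\delta n)=\tilde O(n^{63/64})=o(n^{0.99})$. This margin also absorbs the factor $n+1$ in the number of vertices. □

**Theorem 2** *Put $V_n=\big(n/(2\pi e^2)\big)^{n/2}$. With probability tending to one as $n\to\infty$, every Delaunay simplex of a random lattice has relative volume at most $V_ne^{n^{0.99}}$, and the simplices of relative volume less than $V_ne^{-n^{0.99}}$ occupy a fraction at most $e^{-n^{0.99}/2}$ of space.*

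*Proof* The first claim follows from Lemma 7(i) and (6). The fraction in the second is at most $N(\Lambda)V_ne^{-n^{0.99}}/n!$. Now use (19) and $(2\pi n)^{n/2}V_n=(n/e)^n\le n!$. □

*Remark 2* For large $n$, Theorem 1 lowers the upper bound $c^nn!$ of [14] for the smallest value of $N(\Lambda)$ to $(2\pi n)^{n/2}e^{o(n)}$. Also, given the fewer than $2^{n+1}$ facets of the Voronoi cell of a lattice satisfying (18), a walk along the edges lists all the vertices. This finds the exact covering radius in $n^{n/2}2^{O(n)}$ arithmetic operations.

## 6 Results for grids

### 6.1 Comparison at equal quantization error

In optimization, grids are compared at equal maximum quantization error, that is, at equal covering radius $R_c$.

**Corollary 1** *With probability $1-o(1)$, a random lattice rescaled to covering radius $R_c$ has $\big(n/(\sqrt e\,R_c)\big)^ne^{o(n)}$ Delaunay simplices per unit volume. Every periodic Delaunay triangulation of a point set with covering radius $R_c$ has at least $\big(n/(eR_c)\big)^ne^{-o(n)}$.*

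*Proof* The covering radius $R$ of a uniform lattice satisfies $1\le(R/r_0)^n\le n^4$. After rescaling there are $N(\Lambda)(R/R_c)^n$ simplices per unit volume, and the first claim follows from (6) and (18).

For the second claim, every Delaunay simplex has circumradius at most $R_c$. Its volume is at most that of the regular simplex with this circumradius, which is at most $\sqrt{e(n+1)}\,R_c^n/n!$. □

**Table 1** Simplices per unit volume at $R_c=1$, up to a factor $e^{o(n)}$

| Point set | Simplices per unit volume |
|---|---|
| Cartesian grid, standard triangulation with $n!$ simplices per cube | $\big(n^{3/2}/(2e)\big)^n$ |
| $A_n^*$ | $\big(n^{3/2}/(\sqrt{12}\,e)\big)^n$ |
| Random lattice | $(n/\sqrt e)^n$ |
| Lower bound for all periodic sets | $(n/e)^n$ |

### 6.2 Sublattices of the Cartesian grid

For $q\in\mathbb Z^n$ with at least one odd coordinate, consider the rank-one lattice

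$$\Lambda_{\ell,q}=\mathbb Z^n+2^{-\ell}q\,\mathbb Z.$$

It contains the vertices of the unit box and lies in the Cartesian grid $2^{-\ell}\mathbb Z^n$ of level $\ell$. For fixed $q$ these lattices are nested, and each refinement doubles the number of points.

**Corollary 2** *There are numbers $\eta_n\to0$ and $\ell_0(n)$ with the following property. For each $\ell\ge\ell_0(n)$, the lattice $\Lambda_{\ell,q}$ is generic and satisfies (18) for a proportion at least $1-\eta_n$ of these vectors $q$ modulo $2^\ell$.*

*Proof* These are the lattices that contain $\mathbb Z^n$ with cyclic quotient of order $2^\ell$, and each arises from equally many $q$. By the equidistribution of Hecke points [3], the uniform measure on them, after rescaling to covolume one, converges weakly to the Haar–Siegel measure as $\ell\to\infty$. The generic lattices satisfying (18) form an open set, whose measure is $1-o(1)$ by Theorem 1. The lower limit of the proportion is at least this measure. □

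## 7 Conclusions

In high dimension, the Delaunay triangulation of a random lattice has, with high probability, the same size as that of a Poisson process, up to a factor $e^{o(n)}$. The proof has three main ingredients:

- The lattice points near a random location are almost orthogonal, apart from opposite pairs and a subspace of small dimension.
- The translation (9) draws tied points inward at a known cost in measure.
- Each Delaunay simplex, however thin, creates ties on a set whose volume is bounded below by (5).

The result is asymptotic, and it says nothing about the dimensions $n\lesssim10$ in which Δ-DOGS(Z) is used. It concerns the whole lattice, and does not bound the triangulation of a subset chosen adaptively by an algorithm. Quantization onto the lattices of Sect. 6.2 also need not preserve active constraints. Finally, Corollary 1 leaves a gap of $e^{n/2+o(n)}$, and we do not know whether some specially constructed lattice improves on a random one by an exponential factor.
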